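# Solving the maximum cut relaxation on planar and toroidal graphs in $n^{33/16+o(1)}$ exact arithmetic operations per digit by a matrix-free interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix-free interior point method for block diagonal semidefinite programs with linearly independent constraints is presented. If the blocks have $N$ entries in total, the method halves the barrier parameter by solving $\tilde O(\sqrt N)$ linear systems with a single Schur complement matrix, whatever the block sizes are. These systems are solved with a limited-memory block Krylov inverse. When the constraints have $\tilde O(N)$ nonzeros and a bound on the trace of an optimal solution is known, each digit of accuracy costs $N^{33/16+o(1)}$ operations. As a consequence, the maximum cut relaxation of a weighted $n$-vertex graph embedded in a fixed surface, such as the plane or the torus, is solved with $n^{33/16+o(1)}$ operations per digit and $\tilde O(n^{25/16})$ storage. Without fast matrix multiplication the bounds are $\tilde O(n^{5/2})$ and $\tilde O(n^{3/2})$. In both cases the cost is below the best known cost of factorizing one dense matrix of order $n$. All counts are expected numbers of exact real operations, and no finite-precision result is claimed.

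**Keywords** Semidefinite programming · Interior point method · Matrix-free method · Maximum cut · Arithmetic complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 65F50 · 68Q25

## 1 Introduction

Let $\mathbb S$ be the space of real symmetric block diagonal matrices with blocks of orders $n_1,\dots,n_p$, and put $n=\sum_j n_j$ and $N=\sum_j n_j^2$. With $U\bullet V=\operatorname{trace}(UV)$, we study the semidefinite program (SDP)

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq 0. \tag{2}$$

All matrices belong to $\mathbb S$. Throughout, the $A_i$ are linearly independent, so $m\le N$. Their total number of nonzeros is $s$.

Bellavia, Gondzio and Porcelli [2] considered problems with a sparse dual matrix $S$. They asked for a method with three properties: the best known iteration bound, no storage of dense matrices of order $n$ or $m$, and inexpensive search directions. Their dual barrier method uses conjugate gradients (CG) with the partial Cholesky preconditioner of [10]. Most of their maximum cut tests are on toroidal graphs. They bound the number of Newton steps, but not the work spent in CG. This leaves open whether a limited-memory method can be provably cheaper than dense linear algebra on such problems.

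The known bounds do not settle the question. For maximum cut, a short-step method needs $\tilde O(n^{\omega+1/2})$ operations per digit, where $\omega$ is the exponent of matrix multiplication. This is $n^{11/4+o(1)}$ with the present bound $\omega\le 9/4$ [25]. The general bounds in [13,14,28] are no better for this problem. For instance, Song and Zhang [28] obtain the exponent $313/108$ for sparse problems with $m=\Theta(n)$. Chordal methods [7,12,29] are very fast for small treewidth. However, a planar graph may need separators of size $\sqrt n$, and each such separator generates a dense linear system whose order is proportional to $n$.

We show that on these graphs a whole digit of accuracy costs less than one dense factorization. The table gives the cost per digit for maximum cut on a fixed surface, omitting factors $n^{o(1)}$. Its second row results from running CG to termination in exact arithmetic with the sparse Hessian products of [1].

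| Method | Classical multiplication | Fast multiplication | Storage |
|---|---|---|---|
| Short steps, dense factorizations | $n^{7/2}$ | $n^{11/4}$ | $n^2$ |
| Short steps, CG | $n^3$ | $n^{21/8}$ | $n$ |
| Theorem 3 | $n^{5/2}$ | $n^{33/16}$ | $n^{3/2}$ or $n^{25/16}$, respectively |

The method solves $\tilde O(\sqrt n)$ linear systems per digit on these problems, as a short-step method does. The exponent $33/16$ exceeds by only $1/16$ the exponent needed to write down $X$.

This result follows from a theorem for arbitrary block sizes. Given a trace bound, problem (1) is solved with $\tilde O(Ns)+N^{33/16+o(1)}$ operations per digit (Theorem 2). For one block with $m=\Theta(n^2)$ and $s=O(n^2)$ this gives $n^{33/8+o(1)}$, compared with $n^{9/2+o(1)}$ in [13,28].

The main new ingredient is an inner procedure that updates different parts of the iterate at different rates. Most of the residual is inspected rarely. An eigenvector along which the residual becomes large is marked, and its row and column are updated frequently from then on. With suitable block weights, the marked rows and columns span a space of dimension only $O(\sqrt N)$.

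Several other ingredients are known:

- The underlying iteration is of Peaceman–Rachford type [19] and uses the scaling of [24]. Splitting methods were applied to barrier subproblems in [18].
- Partial updating and the reuse of a factorization go back to [15,23].
- Our energy argument is modelled on the passivity of delay lines in wave digital filters [6].
- The limited-memory inverse is due to Eberly et al. [5]; see also [26]. The difficulty of combining such inverses with interior point methods is discussed in [8].

Section 2 describes the outer iteration. The inner procedure is stated in Sect. 3 and analysed in Sect. 4. Section 5 gives the matrix-free implementation and the general complexity bounds. Problems with a sparse dual matrix are treated in Sect. 6, and Sect. 7 concludes.

**Notation** The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The symbol $\tilde O$ hides powers of the logarithm of the dimension only. Real arithmetic operations, comparisons, square roots and random bits have unit cost, and storage is counted in real numbers.

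From now on $\omega\in(2,3]$ is any exponent for which matrices of order $d$ can be multiplied by a recursive algorithm in $O(d^\omega)$ operations. We use three known facts.

- **(F1)** Products, tests of positive definiteness, and Cholesky factors and inverses of positive definite matrices need $O(d^\omega)$ operations and $O(d^2)$ storage.
- **(F2)** Given a symmetric $Y$ with $\|Y\|_2\le1$ and $\delta\in(0,1)$, an orthogonal $U$ such that the off-diagonal part of $U^TYU$ has Frobenius norm at most $\delta$ can be found deterministically in $O(d^\omega\operatorname{polylog}(d/\delta))$ operations. This is [27], followed by an orthogonalization using (F1).
- **(F3)** Every $\omega>9/4$ is admissible, and a $d\times d$ matrix can be multiplied by a $d\times d^2$ matrix in $O(d^{25/8})$ operations; see [25] and [28, Sect. 1.1 and Fact 2.1]. The usual recursion for the latter product uses $O(d^3)$ storage.

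Finally, we put $T=s+\sum_j n_j^\omega$.

## 2 The weighted long-step algorithm

Define

$$w_j=\lceil nn_j/N\rceil,\qquad \nu=\sum_j w_jn_j,\qquad h=\lceil n/\sqrt N\rceil .$$

Since $\sqrt N\le n\le N$, we have

$$n\le\nu\le2n,\qquad n_j\le \frac Nn\,w_j,\qquad \frac n{\sqrt N}\le h\le\frac{2n}{\sqrt N}\le 2\sqrt n. \tag{3}$$

We equip $\mathbb S$ with the inner product $\langle U,V\rangle=\sum_jw_j\,U_j\bullet V_j$ and its norm $\|\cdot\|$. This norm dominates the Frobenius norm, and $\langle I,I\rangle=\nu$.

After the $j$th blocks of $C$, $A_i$ and $S$ are divided by $w_j$, problems (1) and (2) keep their form with $\langle\cdot,\cdot\rangle$ in place of $\bullet$. The duality gap is unchanged. The algorithms are stated for this form.

Let $\mathcal N(\mu)$ be the set of strictly feasible triples $(X,y,S)$ with

$$\lambda_{\min}(XS)\ge\mu,\qquad \langle X,S\rangle\le2\nu\mu .$$

One outer iteration moves from $\mathcal N(\mu)$ to $\mathcal N(\mu/2)$. It uses the parameters

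$$\theta=\frac1{200},\qquad \alpha=\frac1{20},\qquad K=\frac{16\nu}{\theta^2},\qquad \eta=\frac{\theta^2}{16K}.$$

Let $(X,y,S)\in\mathcal N(\mu)$ and let $S=LL^T$ be the Cholesky factorization. Put $V=(L^TXL/\mu)^{1/2}$. Then $V\succeq I$ and $\|V\|^2\le2\nu$.

Using (F2), compute a symmetric approximation $J$ of $V^{1/2}$, and set

$$G=L^{-T}J,\qquad \hat X=G^{-1}XG^{-T}/\mu=J^{-1}V^2J^{-1},\qquad \hat S=G^TSG=J^2 .$$

The spectrum of $V$ lies in $[1,\sqrt{2\nu}]$. Hence inverse polynomial accuracy in $J$, which costs $\tilde O(T)$ operations, gives

$$\|\hat X-V\|\le\eta/4,\qquad \|\hat S-V\|\le\eta/4. \tag{4}$$

Let $\mathcal L$ be the span of the matrices $G^TA_iG$. In the scaled variables, the primal and dual equality constraints define the affine spaces $\hat X+\mathcal L^\perp$ and $\hat S+\mathcal L$.

Let $P$ be the orthogonal projector onto $\mathcal L$, and let $Q=\mathrm{Id}-2P$, a self-adjoint isometry. Applying $Q$ takes $O(T)$ operations and one linear system with the positive definite Schur complement

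$$M=\big(\langle A_i,\,GG^TA_kGG^T\rangle\big)_{i,k=1}^m . \tag{5}$$

A product of $M$ with a vector costs $O(T)$ operations.

We represent a scaled pair $(X',S')$ by $a=X'-S'$ and $c=X'+S'$, and put $z^0=(a^0,c^0)=(\hat X-\hat S,\hat X+\hat S)$. The pair satisfies the equality constraints exactly when $a-a^0=Q(c-c^0)$.

For $t=0,\dots,K$ and $z=(a,c)\in\mathbb S\times\mathbb S$, define

$$V_t=\Big(1-\frac tK\Big)V+\frac{3t}{4K}I,\qquad F_t(z)=\Big(a^0+Q(c-c^0),\ (a^2+4V_t^2)^{1/2}\Big).$$

A fixed point of $F_t$ satisfies the equality constraints and $X'S'+S'X'=2V_t^2$, the weighted centrality condition of [22]. For $t=K$ this is the usual centrality condition, and the square root is the smoothing function of [4].

**Lemma 1** For $0\le t<K$ and all $z,z'$,

$$\|F_{t+1}(z')-F_t(z)\|^2\le\|z'-z\|^2+8\nu/K^2 .$$

*Proof* Let $a,e,a',e'$ be symmetric matrices, and put $g=(a^2+e^2)^{1/2}$ and $g'=(a'^2+e'^2)^{1/2}$. By Lieb's theorem [17], the map $(Y,Y')\mapsto Y^{1/2}\bullet Y'^{1/2}$ is jointly concave on positive semidefinite matrices. It is homogeneous of degree one, hence superadditive. Therefore

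$$g\bullet g'\ge|a|\bullet|a'|+|e|\bullet|e'|\ge a\bullet a'+e\bullet e'.$$

The second inequality follows by splitting each matrix into its positive and negative parts. Since $\|g\|_F^2=\|a\|_F^2+\|e\|_F^2$, and likewise for $g'$, we obtain

$$\|g-g'\|_F^2\le\|a-a'\|_F^2+\|e-e'\|_F^2 . \tag{6}$$

Apply (6) to each block with $e=2V_t$ and $e'=2V_{t+1}$, and sum with the weights $w_j$. The claim follows because $Q$ is an isometry and $4\|V_{t+1}-V_t\|^2\le4\|V\|^2/K^2\le8\nu/K^2$. ∎

The algorithm works with a computed map $\tilde F_t$. Its first component is exact. Its second component is evaluated block by block by a fixed deterministic routine based on (F2), so that

$$\|\tilde F_t(z)-F_t(z)\|\le\eta. \tag{7}$$

Since $V_t\succeq\frac34I$, block $j$ costs $\tilde O(n_j^\omega)$ operations whenever $\|z\|$ is polynomially bounded. At the initial point we define $\tilde F_0(z^0)=z^0$. This agrees with (7), by (4) and (6).

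An approximate fixed point in the *spectral* norm suffices for progress.

**Lemma 2** Let $z=(a,c)$ satisfy $\|\tilde F_K(z)-z\|_2\le7\theta$ in both components. Put $a'=a^0+Q(c-c^0)$ and

$$X'=\frac{c+a'}2,\quad S'=\frac{c-a'}2,\qquad X^+=\frac{X'+\alpha\hat X}{1+\alpha},\quad S^+=\frac{S'+\alpha\hat S}{1+\alpha}. \tag{8}$$

After the scaling is undone, $(X^+,S^+)$ gives a point of $\mathcal N(\mu/2)$.

*Proof* Both pairs in (8) satisfy the equality constraints. Let

$$\bar c=(a^2+\tfrac94I)^{1/2},\qquad \bar X=(\bar c+a)/2,\qquad \bar S=(\bar c-a)/2 .$$

Then $\bar X,\bar S\succ0$ and $\bar X\bar S=\frac9{16}I$. By (7), the errors $E_1=X'-\bar X$ and $E_2=S'-\bar S$ have spectral norm at most $8\theta=1/25$. By (4),

$$\pm E_1\preceq\alpha\hat X,\qquad \pm E_2\preceq\alpha\hat S .$$

Thus $(1+\alpha)X^+\succeq\bar X$ and $(1+\alpha)S^+\succeq\bar S$, and consequently

$$\lambda_{\min}(X^+S^+)\ge\frac{9}{16(1+\alpha)^2}=\frac{25}{49}>\frac12 .$$

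Let $g_0=\langle\hat X,\hat S\rangle\le2\nu$ and $g=\langle X',S'\rangle$. The orthogonality of $X'-\hat X$ and $S'-\hat S$ gives $\langle\hat X,S'\rangle+\langle X',\hat S\rangle=g+g_0$. Hence

$$\begin{aligned}g&\le\tfrac9{16}\nu+\alpha\big(\langle\hat X,\bar S\rangle+\langle\bar X,\hat S\rangle\big)+\alpha^2\nu\\&\le\tfrac9{16}\nu+\alpha\big(g+(1+2\alpha)g_0\big)+\alpha^2\nu .\end{aligned}$$

It follows that $g\le\frac34\nu$. The same orthogonality yields $\langle X^+,S^+\rangle=(g+\alpha g_0)/(1+\alpha)\le\nu$. Undoing the scaling multiplies both the gap and the eigenvalues of $X^+S^+$ by $\mu$. ∎

> **Algorithm 1** The weighted long-step algorithm
>
> **Input:** a point of $\mathcal N(\mu)$ and $\varepsilon>0$.
>
> While $2\nu\mu>\varepsilon$:
> 1. Compute $G$ and prepare to solve systems with $M$ (Sect. 5.1).
> 2. Compute $z$ by Algorithm 2.
> 3. Form (8), undo the scaling and set $\mu\leftarrow\mu/2$.

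Since $S'=\hat S+P(c-c^0)$, the linear system solved to form (8) also provides the new $y$.

## 3 The inexact inner procedure

The iteration $z\leftarrow\tilde F_t(z)$ would solve $K=\Theta(n)$ linear systems. We keep the $K$ steps, but make most of them without solving a system.

Regard an element $Z$ of $\mathbb S\times\mathbb S$ as a block diagonal matrix with $2p$ blocks $Z_\ell$, of orders $n_\ell$ and weights $w_\ell$. Each block carries an orthonormal set of *marked* vectors, initially empty. Let $\Pi_\ell$ be the projector onto their orthogonal complement, and put

$$Z^{\rm slow}_\ell=\Pi_\ell Z_\ell\Pi_\ell,\qquad Z^{\rm fast}_\ell=Z_\ell-Z_\ell^{\rm slow}.$$

This is an orthogonal decomposition. We also keep an offset $D$, which holds the part of the residual that will never be corrected. The remaining residual is

$$R=\tilde F_t(z)-z-D .$$

The symbol $R$ always refers to the current $t$, $z$ and $D$, even when only a part of it is computed. A state is called *good* if $\|R^{\rm slow}\|_2<2\theta$. This is decided by testing whether both matrices $2\theta I\pm R^{\rm slow}$ are positive definite.

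A *run of length* $i\le h$ from a given state is the following computation.

> Set $v^{\rm slow}\leftarrow R^{\rm slow}/h$, and $v_\ell^{\rm fast}\leftarrow R_\ell^{\rm fast}/w_\ell$ for all $\ell$.
>
> For $i'=1,\dots,i$:
> 1. Make the step $z\leftarrow z+v$, $t\leftarrow t+1$.
> 2. For every $\ell$ such that $w_\ell$ divides $i'$, reset $v_\ell^{\rm fast}\leftarrow R_\ell^{\rm fast}/w_\ell$.

Runs are deterministic. A shorter run from the same state is therefore an initial segment of a longer one.

> **Algorithm 2** The inner procedure
>
> Set $t=0$, $z=z^0$ and $D=0$. While $t<K$, perform the following *round*.
> 1. Try the run of length $\min\{h,K-t\}$. If its final state is good, accept it and end the round.
> 2. Otherwise, find by bisection a length $i$ such that the run of length $i-1$ ends in a good state and the run of length $i$ does not. Accept the run of length $i$.
> 3. For each block with $\|R_\ell^{\rm slow}\|_2\ge2\theta$, use (F2) to find an orthonormal basis of the range of $\Pi_\ell$ in which the off-diagonal part of $R_\ell^{\rm slow}$ has Frobenius norm at most $\eta$. Mark every basis vector $u$ whose diagonal entry $\lambda_u$ satisfies $|\lambda_u|\ge\theta$, and add $\lambda_uuu^T$ to $D_\ell$.

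All trial runs of a round start from the state at the beginning of that round.

The initial state is good because $R=0$. Step 3 marks at least one vector, since $2\theta-\eta\ge\theta$. In each treated block it leaves a slow part of norm less than $\theta+\eta$. Every round thus begins and ends in a good state. The bisection needs no monotonicity: it maintains one good and one bad endpoint.

## 4 Convergence analysis of the inner procedure

We write the residual as a sum of delayed increments and bound the sum of their squared norms.

**Lemma 3** The following statements hold during Algorithm 2, including its trial runs.

(i) Every step satisfies $\|v\|\le\theta$ and changes $R$ by at most $2\theta$ in norm.

(ii) $\|R_\ell^{\rm fast}\|_F\le\theta$ for every block.

(iii) If $k_\ell$ vectors are marked in block $\ell$, then $\sum_\ell k_\ell w_\ell\le2h$.

*Proof* Consider the steps accepted so far, followed by any trial run. There are at most $K$ such steps.

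For the analysis only, attach two first-in first-out queues to block $\ell$. The slow queue holds $h$ matrices from the slow subspace of the block. The fast queue holds $w_\ell$ matrices from its fast subspace. We call these matrices packets. We maintain the invariant that the packets in the two queues sum to $R_\ell^{\rm slow}$ and $R_\ell^{\rm fast}$, respectively.

Let $\mathcal E$ be the sum of the squared weighted norms of all packets. Initially all packets are zero. Three events change the queues.

*Setting or resetting a part of $v$.* Replace all packets of the corresponding queue by their mean. Their sum is preserved and $\mathcal E$ does not increase. Every packet in this queue now equals the new part of $v$. Before the next reset, the number of steps is at most the length of the queue. Hence, at every step, the front packets are exactly the parts of $v$.

*A step.* Remove the front packets, and append the corresponding parts of

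$$\Delta=\tilde F_{t+1}(z+v)-\tilde F_t(z).$$

The residual changes by $\Delta-v$, so the invariant is preserved. The parts are mutually orthogonal, and therefore $\mathcal E$ changes by $\|\Delta\|^2-\|v\|^2$.

Suppose that $\mathcal E\le\theta^2$ before the step. Then $\|v\|^2+8\nu/K^2\le1$, and Lemma 1 together with (7) gives

$$\|\Delta\|^2\le\Big(\sqrt{\|v\|^2+8\nu/K^2}+2\eta\Big)^2\le\|v\|^2+\frac{8\nu}{K^2}+8\eta=\|v\|^2+\frac{\theta^2}K. \tag{9}$$

*Marking $k\ge1$ vectors in block $\ell$.* First average both queues. The block then contributes

$$\frac{w_\ell}h\|R_\ell^{\rm slow}\|_F^2+\|R_\ell^{\rm fast}\|_F^2$$

to $\mathcal E$. In the basis of Step 3, the slow part loses $k$ rows and columns. Their diagonal entries move to $D$, so $\|R_\ell^{\rm slow}\|_F^2$ decreases by at least $k\theta^2$. Their off-diagonal entries move to the fast part. These entries are orthogonal to the old fast subspace, so $\|R_\ell^{\rm fast}\|_F^2$ increases by at most $\eta^2$.

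Refill each queue with equal packets that have the required sum. Since $\eta^2\le\theta^2/(2h)$, the net decrease of $\mathcal E$ is at least $kw_\ell\theta^2/(2h)$.

By induction over these events,

$$\mathcal E+\frac{\theta^2}{2h}\sum_\ell k_\ell w_\ell\le\frac tK\theta^2\le\theta^2. \tag{10}$$

This justifies the hypothesis used in (9) and proves (iii).

The parts of $v$ are packets before a step, and the parts of $\Delta$ are packets after it. Thus $\|v\|,\|\Delta\|\le\theta$, which proves (i).

Finally, $R_\ell^{\rm fast}$ is a sum of $w_\ell$ packets. The Cauchy–Schwarz inequality gives $w_\ell\|R_\ell^{\rm fast}\|_F^2\le w_\ell\mathcal E$, and (ii) follows. ∎

**Proposition 1** Algorithm 2 stops after $O(n/h)=O(\sqrt N)$ rounds. Its output satisfies $\|\tilde F_K(z)-z\|_2\le7\theta$, and

$$\sum_\ell k_\ell n_\ell\le4\sqrt N. \tag{11}$$

*Proof* Every round except the last either advances $t$ by $h$ or marks a vector. By Lemma 3(iii), there are at most $K/h+2h+1$ rounds. This is $O(n/h)$ by (3). The same inequalities give $\sum_\ell k_\ell n_\ell\le2hN/n\le4\sqrt N$.

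Marking takes place one step after a good state. Lemma 3(i) therefore gives $|\lambda_u|\le4\theta$ for each marked vector. The marked vectors of a block are orthonormal, so $\|D\|_2\le4\theta$. The final state is good, and Lemma 3(ii) yields

$$\|\tilde F_K(z)-z\|_2\le\|D\|_2+\|R^{\rm slow}\|_2+\|R^{\rm fast}\|_2\le4\theta+2\theta+\theta .$$

∎

## 5 Matrix-free implementation

### 5.1 A limited-memory inverse of the Schur complement

Fix an integer $q$ with $1\le q\le m$. We represent $M^{-1}$ with $\tilde O(mq)$ numbers, roughly the storage of a partial Cholesky factor with $q$ columns. The construction is that of [5], with block Hankel inversion in the manner of [3,16]. We include proofs because the storage bounds are needed.

Let $k=\lceil m/q\rceil$, and border $M$ with an identity matrix so that its order is $kq$. Define

$$U=\begin{bmatrix}I_q\\ \vdots\\ I_q\end{bmatrix},\qquad \Lambda=\operatorname{diag}(d_1I_q,\dots,d_kI_q),\qquad H=\Lambda M\Lambda,$$

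and $\mathcal K=[U,HU,\dots,H^{k-1}U]$.

**Lemma 4** If $d_1,\dots,d_k$ are independent and uniform on a set of at least $2qk^2$ positive integers, then $\mathcal K$ is nonsingular with probability at least $1/2$.

*Proof* The determinant of $\mathcal K$ is a polynomial in the $d_i$ of degree at most $qk^2$. We show by induction on $k$ that it is not the zero polynomial. For $k=1$ we have $\mathcal K=I$.

For $k>1$, set $d_1=0$. Then $H=\operatorname{diag}(0,H')$, where $H'$ is built in the same way from the trailing principal submatrix of $M$. The matrix $\mathcal K$ becomes block triangular with diagonal blocks $I_q$ and $H'\mathcal K'$, where $\mathcal K'$ is the Krylov matrix of $H'$. Both $\det H'$ and $\det\mathcal K'$ are nonzero polynomials.

The Schwartz–Zippel lemma completes the proof. ∎

The positive semidefinite matrix $\Gamma=\mathcal K^TH\mathcal K$ is block Hankel. Its $(i,l)$ block is $\Gamma_{i+l}$ for $0\le i,l<k$, where $\Gamma_i=U^TH^{i+1}U$.

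**Lemma 5** Given $\Gamma_0,\dots,\Gamma_{2k-1}$, one can use $\tilde O(kq^\omega)$ operations and $\tilde O(kq^2)$ storage either to detect that $\Gamma$ is singular or to prepare for applying $\Gamma^{-1}$ to any vector in $\tilde O(kq^2)$ operations.

*Proof* For polynomials $f=\sum f_ix^i$ and $g=\sum g_lx^l$ with $q\times q$ coefficients, put $[f,g]=\sum_{i,l}f_i^T\Gamma_{i+l}g_l$. Starting from $p_{-1}=0$, $p_0=I$ and $\beta_0=0$, define

$$p_{j+1}=xp_j-p_j\alpha_j-p_{j-1}\beta_j\qquad(0\le j<k),$$

where

$$\Delta_j=[x^j,p_j],\qquad \beta_j=\Delta_{j-1}^{-1}\Delta_j,\qquad \alpha_j=\Delta_j^{-1}\big([x^{j+1},p_j]-[x^j,p_{j-1}]\beta_j\big).$$

By induction, $p_j$ is monic of degree $j$ and $[x^i,p_j]=0$ for $i<j$. Hence $\Delta_j=[p_j,p_j]$ is the $j$th block pivot of $\Gamma$. A singular pivot occurs exactly when $\Gamma$ is singular.

Performing $l$ steps from index $j$ multiplies the row $(p_j,p_{j-1})$ on the right by a $2q\times2q$ matrix polynomial of degree at most $l$. We compute this polynomial from the values $[x^i,p_j]$ and $[x^i,p_{j-1}]$ with $\max\{0,j-1\}\le i\le j+2l-1$.

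For $l=1$ the formulas above do this. For $l>1$, treat the first half of the steps recursively. One convolution with the resulting polynomial gives the values needed for the second half. Treat that half recursively, and multiply the two polynomials. With the fast Fourier transform, a call costs $\tilde O(lq^\omega)$ operations and $O(lq^2)$ storage apart from its two recursive calls. We thus obtain $p_k$, $p_{k-1}$ and $\Delta_{k-1}$ within the stated bounds.

By orthogonality, the $(i,l)$ block of $\Gamma^{-1}$ is the coefficient of $x^iy^l$ in

$$\Psi(x,y)=\sum_{j<k}p_j(x)\Delta_j^{-1}p_j(y)^T .$$

The matrix $\Delta_j\alpha_j=[p_j,xp_j]$ is symmetric, and $\beta_j\Delta_j^{-1}=\Delta_{j-1}^{-1}$. The recurrence therefore telescopes to the Christoffel–Darboux identity

$$(x-y)\Psi(x,y)=p_k(x)\Delta_{k-1}^{-1}p_{k-1}(y)^T-p_{k-1}(x)\Delta_{k-1}^{-1}p_k(y)^T .$$

Write $p_{j,i}$ for the coefficient of $x^i$ in $p_j$. Comparing coefficients gives

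$$(\Gamma^{-1})_{il}=\sum_{e=0}^{l}\Big(p_{k,i+1+e}\,\Delta_{k-1}^{-1}\,p_{k-1,l-e}^T-p_{k-1,i+1+e}\,\Delta_{k-1}^{-1}\,p_{k,l-e}^T\Big).$$

This is a difference of two products of a block Hankel, a block diagonal and a block Toeplitz matrix. Each factor is applied to a vector in $\tilde O(kq^2)$ operations. ∎

Let $T_q\ge mq$ be a bound on the cost of multiplying $M$ by $q$ vectors with $O(T+Nq)$ storage. One may always take $T_q=O(qT)$.

**Proposition 2** After a preparation with expected cost $\tilde O\big((m/q)T_q+mq^{\omega-1}\big)$, every system with $M$ can be solved exactly in $\tilde O\big((m/q)T+mq\big)$ operations. The storage is $\tilde O(T+Nq)$.

*Proof* Compute the $\Gamma_i$ with $2k$ products of $M$ with $q$ vectors, keeping only the current matrix $H^iU$. Apply Lemma 5, and draw new $d_i$ if $\Gamma$ is singular. By Lemma 4, the expected number of attempts is at most two. After a successful attempt,

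$$M^{-1}=\Lambda\mathcal K\,\Gamma^{-1}\mathcal K^T\Lambda .$$

The matrix $\mathcal K$ is not stored. Its transpose is applied by successive multiplications with $H$, and $\mathcal K$ itself by Horner's rule. Each application costs $O(kT)$ operations. ∎

### 5.2 Cost of the inner procedure

**Lemma 6** Algorithm 2 can be implemented with $\tilde O(\sqrt N)$ applications of $Q$. Apart from these, it needs $\tilde O(\sqrt N\,T+\min\{nT,N^2\})$ operations and $\tilde O(T)$ storage.

*Proof* Let $\mathcal B\subset\mathbb S$ be the list of matrices $ue_i^T+e_iu^T$, where $u$ is a vector marked in either component and $e_i$ runs through the coordinate vectors of its block. By (11), $|\mathcal B|\le4\sqrt N$.

We keep the symmetric table of the numbers $\langle B,QB'\rangle$ for $B,B'\in\mathcal B$. It has $O(N)$ entries. For any $Z\in\mathbb S$, all numbers $\langle B,Z\rangle$ are obtained in $O(T)$ operations by multiplying each block of $Z$ by its marked vectors. A new member of $\mathcal B$ therefore costs one application of $Q$ and $O(T)$ operations. The total cost of the table is within the stated bounds.

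For a symmetric block $Z_\ell$,

$$Z_\ell^{\rm fast}=\sum_{u\ \rm marked}(ug_u^T+g_uu^T),\qquad g_u=\tfrac12(I+\Pi_\ell)Z_\ell u. \tag{12}$$

Hence the numbers $\langle B,Z\rangle$ determine the fast part of a block. Formula (12) also expands a fast part in the list $\mathcal B$. Each conversion costs $O(n_\ell^\omega)$ operations.

Consider a run. Write $v=(v_a,v_c)$, and let $a'=a^0+Q(c-c^0)$ be the first component of $\tilde F_t(z)$. At the start of the run, two applications of $Q$ give all numbers $\langle B,a'\rangle$ and $\langle B,Qv_c^{\rm slow}\rangle$. A step increases $\langle B,a'\rangle$ by

$$\langle B,Qv_c^{\rm slow}\rangle+\langle B,Qv_c^{\rm fast}\rangle .$$

The first term is constant during the run. The second terms, for all $B$, form one product of the table with the coefficients of $v_c^{\rm fast}$. A step, including the update of $z$, thus costs $O(N)$ operations.

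A reset of $v_\ell^{\rm fast}$ in the first component uses the numbers $\langle B,a'\rangle$ and (12). In the second component it uses one approximate matrix square root and (12). Lemma 3(i) gives $\|z\|=O(n)$, so either reset costs $\tilde O(n_\ell^\omega)$ operations. The full residual is needed only at the start and the end of a run. There it costs one application of $Q$ and $\tilde O(T)$ operations.

Each round has $O(\log 2h)$ runs, so there are $\tilde O(n/h)=\tilde O(\sqrt N)$ runs in total. Each run has at most $h$ steps and at most $h/w_\ell$ resets of block $\ell$. The total cost of steps and resets is therefore

$$\tilde O\Big(nN+\sum_j\frac n{w_j}\,n_j^\omega\Big).$$

This is $\tilde O(nT)$ because $w_j\ge1$. It is also $\tilde O(N^2)$, because $n/w_j\le N/n_j$ and $\sum_jn_j^{\omega-1}\le N$. Testing and marking cost $\tilde O(T)$ per run. ∎

### 5.3 Complexity

**Theorem 1** Let $1\le q\le m$, and let a point of $\mathcal N(\mu_0)$ be given. Algorithm 1 returns a strictly feasible triple with duality gap at most $\varepsilon$ after $O(\log(2+n\mu_0/\varepsilon))$ outer iterations. Each iteration solves $\tilde O(\sqrt N)$ systems with one Schur complement matrix and has expected cost

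$$\tilde O\Big(\frac mq\,T_q+mq^{\omega-1}+\sqrt N\Big(\frac mq\,T+mq\Big)+\min\{nT,N^2\}\Big). \tag{13}$$

The storage is $\tilde O(T+Nq)$. Randomness affects only the running time.

*Proof* Proposition 1 and Lemma 2 show that each iteration passes from $\mathcal N(\mu)$ to $\mathcal N(\mu/2)$. The costs are those of Proposition 2 and Lemma 6. ∎

A starting point is available whenever $X=I$ is primal feasible and $I=\sum_i\bar y_iA_i$ in the weighted form, with $\bar y$ known. Indeed, for $\gamma=1+\|C\|_F$ the eigenvalues of $C+3\gamma I$ lie in $[2\gamma,4\gamma]$, so

$$(I,\,-3\gamma\bar y,\,C+3\gamma I)\in\mathcal N(2\gamma). \tag{14}$$

The general case is reduced to this one by the usual artificial variable.

**Theorem 2** Suppose that (1) has an optimal solution $X^*$ whose trace is at most a given $\rho\ge1$. Let $\Theta\ge1$ bound the absolute values of the data entries, let $0<\varepsilon<1$, and put $L_\varepsilon=\log(2n\rho\Theta/\varepsilon)$. A matrix $X\succeq0$ with

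$$C\bullet X\le C\bullet X^*+\varepsilon,\qquad \sum_{i=1}^m|A_i\bullet X-b_i|\le\varepsilon \tag{15}$$

can be computed within either of the following bounds on the expected number of operations and on storage:

(i) $\tilde O\big((m+n)TL_\varepsilon\big)$ operations and $\tilde O(s+N^{3/2})$ storage;

(ii) for every fixed $\zeta>0$, $\tilde O\big((Ns+N^{33/16+\zeta})L_\varepsilon\big)$ operations and $\tilde O(s+N^{25/16})$ storage.

*Proof* Dividing $X$, $b$ and $\varepsilon$ by $\rho$, we may assume that $\rho=1$. Add two scalar blocks $\xi,\xi'\ge0$, and take the weights and $\nu$ of the enlarged block structure. The new blocks have weight one.

Using the original, unweighted data, put $r_i=b_i-A_i\bullet I$ and

$$\beta=\big(1+(\nu+1)\|C\|_F\big)\Big(1+\sum_i|r_i|\Big)\Big/\varepsilon .$$

Consider the problem

$$\min\ C\bullet X+\beta\xi\quad\text{s.t.}\quad A_i\bullet X+r_i\xi=b_i,\quad \langle I,X\rangle+\xi+\xi'=\nu,\quad X\succeq0,\quad \xi,\xi'\ge0 .$$

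Its constraints are linearly independent and have $s+O(m+n)$ nonzeros. The identity is feasible, and the last constraint makes (14) applicable. Algorithm 1 reaches a gap of at most $\varepsilon$ in $O(L_\varepsilon)$ outer iterations.

The matrix $X^*$ extends to a feasible point with $\xi=0$. Hence the output satisfies $C\bullet X+\beta\xi\le C\bullet X^*+\varepsilon$. Since $\operatorname{trace}X\le\nu$, this gives $\beta\xi\le1+(\nu+1)\|C\|_F$, and (15) follows.

For (i), take $q=\min\{m,\lceil\sqrt N\rceil\}$ and $T_q=O(qT)$. As $N\le T$ and $\sqrt N\le n$, every term in (13) is $\tilde O((m+n)T)$. Also $T\le s+N^{3/2}$, which gives the storage bound.

For (ii), assume without loss of generality that $\zeta\le1/8$. Take $\omega=9/4+2\zeta$ and $q=\min\{m,\lceil N^{9/16}\rceil\}$. Then

$$m/q\le N^{7/16},\qquad T=O(s+N^{9/8+\zeta}).$$

By (5), the dense work in multiplying $M$ by $q$ vectors consists of two products of shape $n_j\times n_j\times qn_j$ for each block. By (F3),

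$$T_q=O\Big(qs+\sum_j\lceil q/n_j\rceil\, n_j^{25/8}\Big)=O\big(qs+qN^{17/16}+N^{25/16}\big).$$

The first term of (13) is therefore $O(Ns+N^{33/16})$. The second and the last are $O(N^2)$. The third is

$$O\big(N^{15/16}(s+N^{9/8+\zeta})+N^{3/2}N^{9/16}\big)=O\big(Ns+N^{33/16+\zeta}\big).$$

Finally, $T+Nq=O(s+N^{25/16})$. ∎

For $m\ge n$, part (i) says that one digit of accuracy costs, up to logarithms, as much as $m$ CG iterations on a single Newton system.

## 6 Problems with a sparse dual matrix

Now let (1) have one block of order $n$. Its sparsity graph joins $i\ne l$ when the $(i,l)$ entry of $C$ or of some constraint matrix is nonzero. This is the pattern of the dual matrix $S$. We assume that the graph is given with an embedding in an orientable surface of fixed genus.

By [9,21], there is a constant $\kappa\ge1$ with the following property. The vertices of any induced subgraph on $x$ vertices can be partitioned in $O(x)$ time into a separator of size at most $\kappa\sqrt x$ and two nonadjacent parts of size at most $2x/3$ each. Nothing else about the surface is used.

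A tree decomposition is a tree of vertex sets $B_t$, called bags, such that every vertex and every edge lies in a bag, and the bags containing any given vertex form a subtree. The next lemma is a variant of generalized nested dissection [20].

**Lemma 7** A tree decomposition with $\sum_t|B_t|^2=O(n\log^3n)$ can be constructed in $\tilde O(n)$ time.

*Proof* Put $n_0=144\kappa^2$ and assume $n>n_0$. Each node $t$ of a binary tree receives a vertex set $W_t$, and the root receives all vertices. If $|W_t|\le n_0$, then $t$ is a leaf and $Z_t=W_t$. Otherwise $Z_t$ is a separator of $W_t$, and each child receives one of the two parts together with $Z_t$. A child has between $|W_t|/3$ and $3|W_t|/4$ vertices, so there are $d=O(\log n)$ levels.

Let $B_t$ consist of the vertices of $W_t$ that lie in $Z_r$ for some node $r$ on the path from the root to $t$, with $t$ included. Every edge lies in a leaf bag. Each vertex follows a single path from the root until it first enters a set $Z_r$. From there on it belongs to the bag of every descendant whose set contains it. The bags therefore form a tree decomposition.

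Let $\phi(x)=x-3\kappa\sqrt x$. If a node of size $x$ has children of sizes $x_1,x_2$, then $x\le x_1+x_2\le x+\kappa\sqrt x$ and $x_1,x_2\ge x/3$. Consequently $\sqrt{x_1}+\sqrt{x_2}\ge\frac43\sqrt x$, and $\phi(x_1)+\phi(x_2)\le\phi(x)$. All sizes exceed $n_0/3$, and in this range $\phi(x)\ge x/2$. Hence the sizes on each level sum to at most $2n$. This gives the time bound and $\sum_r|Z_r|^2=O(nd)$.

For a node $r$ on the path from the root to $t$, let $B_{t,r}$ contain those vertices of $B_t$ for which $Z_r$ is the last separator on this path that contains them. Fix $r$ and a level. If a vertex lies in $B_{t,r}$ and $B_{t',r}$ for distinct nodes $t,t'$ of this level, it lies in the separator of their lowest common ancestor. That ancestor must then be $r$. Thus each vertex of $Z_r$ occurs in at most two of these sets. By the Cauchy–Schwarz inequality,

$$\sum_t|B_t|^2\le d\sum_r\sum_t|B_{t,r}|^2\le2d^2\sum_r|Z_r|^2=O(nd^3).$$

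∎

We apply the conversion of Fukuda et al. [7]:

- Introduce a positive semidefinite block $X_t$ for each nonempty bag.
- Require blocks adjacent in the tree to agree in each common entry on or above the diagonal.
- Assign each symmetric pair of nonzero entries of the data to one bag that contains it.

A partial matrix with consistent positive semidefinite blocks on the bags of a tree decomposition has a positive semidefinite completion [11]. The converted problem is therefore equivalent to (1).

Its constraints are linearly independent. The consistency constraints for one entry form the incidence matrix of a tree, and different entries involve disjoint variables. All these constraints vanish on consistent families of blocks, on which the original constraints remain independent.

By Lemma 7, the converted problem has $N=\tilde O(n)$ and $s+\tilde O(n)$ nonzeros. Its blocks may have any order between $1$ and $\tilde O(\sqrt n)$, which is why Theorem 1 is needed for unequal block sizes.

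**Theorem 3** Let the sparsity graph of a one-block problem of order $n$ be embedded in an orientable surface of fixed genus. Let $\Theta\ge1$ bound the absolute values of the data entries, and let $0<\varepsilon<1$.

(i) Suppose that an optimal solution has trace at most a given $\rho\ge1$, and put $L_\varepsilon=\log(2n\rho\Theta/\varepsilon)$. The entries on the diagonal and on the graph of a matrix $X\succeq0$ satisfying (15) can be computed, for every fixed $\zeta>0$, with

$$\tilde O\big((ns+n^{33/16+\zeta})L_\varepsilon\big)\ \text{expected operations and}\ \tilde O(s+n^{25/16})\ \text{storage}.$$

With classical matrix multiplication they can be computed with

$$\tilde O\big((ns+n^{5/2})L_\varepsilon\big)\ \text{expected operations and}\ \tilde O(s+n^{3/2})\ \text{storage}.$$

(ii) For the maximum cut relaxation $\min\{C\bullet X: X_{ii}=1\ (i=1,\dots,n),\ X\succeq0\}$, these bounds hold with $s=\rho=n$. In this case $X$ is exactly feasible, and the algorithm also returns $y$ with

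$$C-\operatorname{Diag}(y)\succeq0,\qquad C\bullet X-\sum_iy_i\le\varepsilon .$$

*Proof* For (i), the bag blocks of an optimal solution have total trace at most $N\rho$. Apply Theorem 2(ii) to the converted problem to obtain the first pair of bounds. For the second pair, apply Theorem 2(i) with $\omega=3$, for which $T=\tilde O(s+n^{3/2})$.

For (ii), the identity is feasible for the converted problem. Each diagonal entry of each block, viewed as a linear functional, is the sum of a constraint functional $X_{ii}$ and signed consistency functionals along a path in the tree. Thus $\langle I,\cdot\rangle$ is a combination of the constraint functionals. Its coefficients are found in $O(N)$ operations by summing weights over subtrees.

We may therefore start Algorithm 1 from (14), with no artificial variables, and choose $q$ as in Theorem 2. After $O(L_\varepsilon)$ outer iterations the gap is at most $\varepsilon$, and all constraints hold exactly.

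Undo the weighting, extend each dual block by zeros to order $n$, and add the blocks. The terms of the consistency constraints cancel, so the sum is $C-\operatorname{Diag}(y)$. It is positive semidefinite. The consistency constraints have zero right-hand sides, so the dual objective value is $\sum_iy_i$. ∎

Hyperplane rounding does not need the dense matrix $X$ either. One samples a Gaussian vector down the tree, conditioning each bag on its intersection with its parent. This costs $\tilde O(n^{\omega/2})$ operations and produces the covariance $X_t$ on every bag, hence the correct covariance on every edge.

## 7 Conclusions

For the maximum cut relaxation on planar and toroidal graphs, the three goals set in [2] can be met together in exact arithmetic. The method solves $\tilde O(\sqrt n)$ linear systems per digit, uses subquadratic storage, and needs fewer operations per digit than the best known dense factorization of order $n$. It differs from the dual method of [2] in keeping primal entries, but it keeps only $\tilde O(n)$ of them.

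The result concerns arithmetic complexity. Its constants are large, and no numerical experiments have been made. The block Krylov matrix of Sect. 5.1 can be very ill conditioned, so the bounds do not imply corresponding bit complexity bounds. A numerically stable inverse with the costs of Proposition 2 is the main missing ingredient for such bounds.
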